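# A normal law for the best possible uniform error in estimating derivatives of a density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is drawn from a density $f$ on the real line with $\int|f^{(r)}|^t\le L^t$, where the integer $r$, the exponent $1<t<\infty$ and the bound $L$ are known. For $0\le p<r$, this note determines the minimax sup norm error in estimating $f^{(p)}$ beyond its leading term. After centering and scaling, the minimax error probability converges to the normal tail. The limit is the same when the error bound must hold at all sample sizes from $n$ onward. The minimax risk under any power loss has a negative correction of relative order $(\log\log n/\log n)^{1/2}$, whose coefficient is found. The optimal estimator depends on the confidence level, and this dependence cannot be removed.

*Key words and phrases.* Derivative of a density, strong uniform consistency, minimax quantile, second order risk, Sobolev class.

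## 1. Introduction

Singh (1977) showed that the single condition $\int|f^{(r)}|^t<\infty$ gives a rate of strong uniform consistency for kernel estimators of $f^{(p)}$. The best order of convergence under this condition has since been found. This note asks the finer question of how small the uniform error can be made, with a prescribed probability, at one sample size or at all large sample sizes together.

Throughout, $X_1,X_2,\dots$ are independent with density $f$. The integers $0\le p<r$ and the numbers $1<t<\infty$ and $L>0$ are fixed and known. We write $\|g\|=\sup_x|g(x)|$, $\|g\|_t$ for the $L_t$ norm, $t'=t/(t-1)$, and $\Phi$ for the standard normal distribution function. Use of $g^{(r)}$ presupposes that $g^{(r-1)}$ is locally absolutely continuous. Let $\mathscr F$ be the class of all densities on the line with $\|f^{(r)}\|_t\le L$, and put

$$\beta=r-\frac1t,\qquad \theta=\frac{\beta-p}{\beta+1/2},\qquad T_n=\Big(\frac{2\log n}{2\beta+1}\Big)^{1/2}.$$

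In (3.4) we define $\psi_n$, a constant multiple of $(\log n/n)^{\theta/2}$. Let $\psi_n(u)=\psi_n(1+\theta u/T_n)$. The main result is that for every real $u$

$$\lim_{n\to\infty}\ \inf\ \sup_{f\in\mathscr F}P_f\big\{\|\tilde f_m^{(p)}-f^{(p)}\|>\psi_m(u)\ \text{ for some }m\ge n\big\}=1-\Phi(u),\tag{1.1}$$

and that the limit is the same if only $m=n$ is considered. The infimum is over all estimators $\tilde f_m^{(p)}$ based on $X_1,\dots,X_m$. We also prove that for every $q>0$

$$\inf\ \sup_{f\in\mathscr F}\big(E_f\|\tilde f_n^{(p)}-f^{(p)}\|^q\big)^{1/q}=\psi_n\Big\{1-\theta\,\frac{(\log\log n)^{1/2}+o(1)}{T_n}\Big\}.\tag{1.2}$$

For a supremum one might expect an extreme value law. The normal law appears because, for finite $t$, the hardest densities have a single narrow bump, and whether the bump is found depends on one nearly normal variable.

## 2. Known results

Singh's estimator is

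$$(nh^{p+1})^{-1}\sum_{j=1}^nK\Big(\frac{X_j-x}{h}\Big),\tag{2.0}$$

where $K$ vanishes off $(0,1)$, and $\int y^jK(y)\,dy$ equals $p!$ for $j=p$ and $0$ for the other $j<r$. Its bias is $O(h^{\beta-p})$ uniformly in $x$.

**Theorem 2.1** (Singh (1977), Theorem 3.2 and Remark 3.2.1). *If $\|f^{(r)}\|_t<\infty$ and $K$ is continuous and of bounded variation, then for a suitable $h$ the uniform error of (2.0) is*

$$O\big((n^{-1}\log\log n)^{(\beta-p)/(2\beta+2)}\big)\quad\text{w.p. }1.$$

**Theorem 2.2** (consequence of Giné and Guillou (2002) and the bias bound). *Under the same conditions, with $h=(n^{-1}\log n)^{1/(2\beta+1)}$, the uniform error of (2.0) is*

$$O\big((n^{-1}\log n)^{(\beta-p)/(2\beta+1)}\big)\quad\text{w.p. }1.$$

This is the minimax order. See Khas'minskii (1978) and Stone (1982) for Hölder classes, and Lepski (2013) for densities with smoothness measured in $L_t$.

Leading constants are known for Hölder classes, which correspond to $t=\infty$. They are due to Korostelev (1993) in regression, Donoho (1994) in white noise, and Korostelev and Nussbaum (1999) for densities on an interval. For $t=2$ in white noise, Tsybakov (1998) found the exact constant for *adaptive* sup norm estimation, together with bounds on its ratio to the minimax risk. Ma, Verchand and Samworth (2024) determine minimax quantiles in a number of models up to constant factors.

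None of these results separates one confidence level from another on the scale of (1.1), or gives the second term in (1.2). I know of no published result of either kind for these classes.

Several ideas below are borrowed.

- The kernel comes from optimal recovery, as in Donoho (1994) and Klemelä and Tsybakov (2001). The role of the height of the density appears in Korostelev and Nussbaum (1999).
- Bandwidths are compared in the manner of Lepski, Mammen and Spokoiny (1997), and one estimator is kept near another as in the limited translation rules of Efron and Morris (1971).
- The counting step in the lower bound is the change of measure converse of coding theory; see Polyanskiy, Poor and Verdú (2010).
- In Gaussian sequence models, normal error probabilities occur at the detection boundary for sparse signals (Ingster and Suslina (2003)), and iterated logarithms occur in second order risks (Johnstone (1994)).

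The proofs use none of the theorems in these papers. The only probabilistic tools are Bernstein's inequality, the Berry–Esseen bound and the central limit theorem.

## 3. Estimators of $f^{(p)}$, results and second order rates

The letters $C,c$ denote positive constants that may change at each appearance. They depend only on $p,r,t,L$, and on $u$ or $q$ when these are present. Statements are for large $n$, and all $O$ and $o$ terms are uniform over $\mathscr F$. The index $n$ is often dropped.

Subtracting a Taylor polynomial and using the equivalence of norms on polynomials of degree below $r$ shows that, for every interval $I$ of length 1,

$$\sup_I|g^{(j)}|\le C\int_I(|g|+|g^{(r)}|),\qquad j<r.\tag{3.0}$$

Hence, if $g\in\mathscr F$ or if $\|g\|_2,\|g^{(r)}\|_t\le1$, then $g,\dots,g^{(r-1)}$ are bounded by $C$, and $|g(x)-g(y)|\le C|x-y|^{1/t'}$. In particular the constants

$$G=\sup\{\|g^{(p)}\|:\|g\|_2\le1,\ \|g^{(r)}\|_t\le1\},\qquad a=\sup\{\|f\|:f\text{ a density},\ \|f^{(r)}\|_t\le1\}\tag{3.1}$$

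are finite. By changes of scale, they are the best constants in

$$\|g^{(p)}\|\le G\|g\|_2^{\theta}\|g^{(r)}\|_t^{1-\theta},\qquad \|f\|\le a\|f^{(r)}\|_t^{1/(\beta+1)}\quad(f\text{ a density}).\tag{3.2}$$

Define

$$s=\frac{\beta-p}{\beta-p+(2p+1)(\beta+1)},\qquad M=a(s^{1/t}L)^{1/(\beta+1)},\qquad \ell=(1-s)^{1/t}L,\tag{3.3}$$

$$\psi_n=\tfrac12G\,\ell^{1-\theta}\Big(\frac{MT_n^2}{n}\Big)^{\theta/2},\qquad h=h_n=\Big(\frac{MT_n^2}{n\ell^2}\Big)^{1/(2\beta+1)}.\tag{3.4}$$

The hardest densities will spend the fraction $s$ of $L^t$ on reaching height $M$, and the rest on the bump. We shall use the relations

$$2\psi=G\ell h^{\beta-p}=GT\{M/(nh^{2p+1})\}^{1/2},\qquad \log(1/h)=T^2/2+O(\log T).$$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Put $\chi_R(x)=\chi(x/R)$.

**Lemma 3.1.** *There is a $g_*$ with $\|g_*\|_2=\|g_*^{(r)}\|_t=1$ and $g_*^{(p)}(0)=G$. For each $R\ge2$ there are functions $K,\phi$, vanishing off $(-R,R)$ and bounded by $C$, such that*

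$$g^{(p)}(0)=\int Kg+\int\phi g^{(r)}\tag{3.5}$$

*whenever $g^{(r)}$ is locally in $L_t$, and*

$$\theta G\le\|K\|_2\le\theta G+CR^{-1/2},\qquad\|\phi\|_{t'}\le(1-\theta)G,\qquad|K(x)-K(y)|\le C|x-y|^{1/t'}.\tag{3.6}$$

**Proof.** The space $W=\{g\in L_2:g^{(r)}\in L_t\}$ is reflexive, and $g\mapsto g^{(p)}(0)$ is continuous on it by (3.0). Translation invariance and weak compactness give a maximizer $g_*$ in (3.1) with $g_*^{(p)}(0)=G$. Both of its norms equal 1 by (3.2).

Differentiate $\log g^{(p)}(0)-\theta\log\|g\|_2-(1-\theta)\log\|g^{(r)}\|_t$ at its maximum point $g_*$. This gives, for all $g\in W$,

$$g^{(p)}(0)=\theta G\int g_*g+\int\phi_*g^{(r)},\qquad \phi_*=(1-\theta)G\,|g_*^{(r)}|^{t-1}\operatorname{sgn}g_*^{(r)}.$$

Here $\|\phi_*\|_{t'}=(1-\theta)G$. On each open half line, $(-1)^r\phi_*^{(r)}=-\theta Gg_*$ in the sense of distributions. Thus $\phi_*$ has a $C^r$ version there, and $\phi_*,\dots,\phi_*^{(r)}$ are bounded there by (3.0).

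Apply the last display to $\chi_Rg$ and integrate by parts. We obtain (3.5) with

$$\phi=\phi_*\chi_R,\qquad K=\theta Gg_*\chi_R+\sum_{j=1}^r(-1)^{r-j}\binom rj\big(\phi_*\chi_R^{(j)}\big)^{(r-j)}.$$

The sum and its derivative are $O(1/R)$, which gives all the upper bounds. Taking $g=g_*$ in (3.5) gives $G\le\|K\|_2+\|\phi\|_{t'}$, and hence the lower bound. □

Applied to polynomials, (3.5) shows that $K$ satisfies Singh's moment conditions.

**The estimator.** Take $K$ with $R=T^4$, and the bandwidths

$$h_-=hT^{-1/(4p+2)},\qquad h_0=h,\qquad h_+=hT^6.$$

For $i\in\{-,0,+\}$, let $Y_i$ be the estimator (2.0) with this kernel and bandwidth $h_i$, divided by $2\psi$. Also let

$$\bar f(x)=(nh)^{-1}\sum_j(1-|X_j-x|/h)_+,\qquad \hat v=(\bar f/M)^{1/2},\qquad \gamma=(1-\theta)4^{-t}/t.$$

The estimator is recomputed only at the sample sizes $\lceil\exp k^{1/3}\rceil$, $k\ge k_0$, with $k_0$ large. We call these *stages*. It depends on a tuning sequence $u_n$ with $|u_n|\le\log T_n$. At stage $n$:

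- A point $x$ is *flagged* if $|Y_0(x)-Y_+(x)|>\theta\hat v(x)+3T^{-3/2}$.
- A flagged point is an *alarm* if also $|Y_-(x)-Y_0(x)|>(1-\theta)/2$.
- A stage $m\le n$ is *remembered* if $h_m\le T_n^6h_n$. This includes $m=n$, and it implies $m\ge nT_n^{-C}$.

Put $\tau=\frac12(1+\theta u_n/T)$ if no remembered stage has an alarm, and $\tau=\frac12-\frac\gamma4$ otherwise. Define $\hat F$ by two rules.

1. If $x$ is flagged, or if $|x-y|<2T^{10}h$ for an alarm $y$ of a remembered stage, then $\hat F(x)=Y_-(x)$.
2. Otherwise $\hat F(x)$ is the point of $[Y_+(x)-\tau,\,Y_+(x)+\tau]$ nearest to $Y_-(x)$.

The estimator is

$$\hat f_n^{(p)}=2\psi_n\hat F.\tag{3.7}$$

It is left unchanged until the next stage, and it is zero before the first. Flagged points and alarms form open sets, so (3.7) is jointly measurable. Probabilities are understood to be completed.

To analyze the estimator, put

$$F=\frac{f^{(p)}}{2\psi},\quad b_i=F-EY_i,\quad Z_i=Y_i-EY_i,\quad v=\Big(\frac fM\Big)^{1/2},\quad w(D)=\frac1\ell\Big(\int_D|f^{(r)}|^t\Big)^{1/t},$$

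and $I_n(x)=[x-T^4h,\,x+T^4h]$. Both $v$ and $w$ are bounded by $C$. By (3.5),

$$b_i(x)=(2\psi)^{-1}h_i^{r-p-1}\int\phi\big((y-x)/h_i\big)f^{(r)}(y)\,dy.$$

Hölder's inequality therefore gives

$$|b_i(x)|\le(1-\theta)(h_i/h)^{\beta-p}\,w([x-T^4h_i,\,x+T^4h_i]).\tag{3.8}$$

Since $\phi$ is bounded, it also gives, for any set $D$ of Lebesgue measure $|D|$,

$$|b_0(x)|\le(1-\theta)\,w(I_n(x)\setminus D)+C(|D|/h)^{1/t'}.\tag{3.9}$$

Each $Z_i(x)$ is a sum of $n$ independent centered terms bounded by $n^{-c}$. By (3.6) and the Hölder continuity of $f$, its standard deviation is

$$\operatorname{sd}Z_i(x)=T^{-1}(h/h_i)^{p+1/2}\{\theta v(x)+O(T^{-2})\}.\tag{3.10}$$

The next lemma limits how large the variance and the bias can be at the same time.

**Lemma 3.2.** *Let $f\in\mathscr F$, and let $D_1,D_2$ be disjoint measurable sets of total measure $\delta\le1$. Then for every $x$*

$$\theta v(x)+(1-\theta)w(D_1)+\frac\theta2(v(x)-1)^2+\frac{1-\theta}{t}\,w(D_2)^t\le1+C\delta^{1/(2t')}.\tag{3.11}$$

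**Proof.** We may assume $\delta>0$. Put $D=D_1\cup D_2$ and $\epsilon=\delta^{1/(2t')}$. Let $f_1$ be the convolution of $f$ with the uniform density on $[0,\delta^{1/2}]$, so that $\|f_1-f\|\le C\epsilon$. Since $\int_D|f^{(r)}|\le L\delta^{1/t'}$, Young's inequality gives

$$\|f_1^{(r)}\|_t\le\|f^{(r)}1_{D^c}\|_t+L\epsilon.$$

Applying (3.2) to the density $f_1$, we get $(f(x)/a)^{t(\beta+1)}\le\int_{D^c}|f^{(r)}|^t+C\epsilon$. With $\kappa=2t(\beta+1)$, this implies

$$s\,v(x)^\kappa+(1-s)\{w(D_1)^t+w(D_2)^t\}\le1+C\epsilon.$$

By convexity,

$$v^\kappa\ge1+\tfrac\kappa2(v^2-1)=1+\kappa(v-1)+\tfrac\kappa2(v-1)^2,\qquad w(D_1)^t\ge1+t(w(D_1)-1).$$

The choice of $s$ makes $s\kappa/\theta=(1-s)t/(1-\theta)$. Substituting and dividing by this common value gives (3.11). □

Define the nonrandom set

$$A=A_n=\{x:w([x-3T^{10}h,\,x+3T^{10}h])>T^{-6r-2}\}.$$

At most $T^C$ of the intervals centered at points of $A$ in this definition can be disjoint. Hence $A$ is covered by $T^C$ intervals of length $12T^{10}h$. By (3.8), all three biases are at most $T^{-2}$ in absolute value off $A$.

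**Lemma 3.3.** *There is an event $\Omega_n$ with $P(\Omega_n^c)\le\exp(-cT^{1/2})$ on which*

$$|\hat v-v|\le T^{-2},\quad|Z_+|\le T^{-2},\quad|Z_0|\le\theta v+2T^{-3/2}\quad\text{on the whole line},\tag{3.12}$$

$$|Z_0|\le CT^{-1/2},\quad|Z_-|\le CT^{-1/4}\quad\text{on }A.\tag{3.13}$$

*Moreover, for each fixed $\nu\geq1$, $P\{\max_i\|Z_i\|>T\}=O(n^{-\nu})$.*

**Proof.** Consider a sum of independent centered terms bounded by $n^{-c}$, with standard deviation at most $\sigma$, where $\sigma\ge T^{-C}$. By Bernstein's inequality, for $0<\lambda\le T^C$,

$$P\{|\text{sum}|>\lambda\sigma\}\le3e^{-\lambda^2/2}.\tag{3.14}$$

Cut each interval $[j,j+1]$ into equal *cells* of length of order $hT^{-C_0}$. By (3.6),

$$\operatorname{sd}\{Z_i(x)-Z_i(y)\}\le T^C(|x-y|/h)^{1/t'}.$$

We choose $C_0$ so that this is at most $T^{-4}$ within a cell.

We first show that, with probability $1-O(n^{-\nu})$, each $Z_i$ oscillates by at most $T^{-2}$ on every cell, and everywhere

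$$|Z_i|\le C_\nu(h/h_i)^{p+1/2}(v+T^{-2}),\qquad|\bar f-f|\le T^{-5}.\tag{3.15}$$

Note that $\|E\bar f-f\|\le n^{-c}$. Let $\pi_j=P(j-1\le X_1\le j+2)$, and call $[j,j+1]$ light if $\pi_j<n^{-\nu-2}$.

The probability that some light interval has two observations in $[j-1,j+2]$ is at most $n^2\sum_{\text{light}}\pi_j^2\le3n^{-\nu}$. Outside this event, the $Z_i$ and $\bar f-E\bar f$ are $O(n^{-c})$ on all light intervals, which suffices there.

At most $3n^{\nu+2}$ intervals are not light. All four processes are Hölder continuous with a nonrandom constant $n^C$. On these intervals they are therefore determined to within $1/n$ by their values on a grid of $n^{C_\nu}$ points. Apply (3.14), with $\lambda$ a large multiple of $T$, to the values at grid points and to the increments between grid points of the same cell. A union bound proves the claim.

The last assertion of the lemma and the first two bounds in (3.12) follow from (3.15). From now on take $\nu=1$.

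On cells where $v\le T^{-2}$ throughout, the third bound in (3.12) also follows from (3.15). On every other cell $f\ge MT^{-4}/2$. There are therefore at most $T^C/h\le T^Ce^{T^2/2}$ such cells. Choose one point $x$ in each. By (3.10), the level $\theta v(x)+T^{-3/2}$ is at least $(T+cT^{-1/2})\sigma$, where $\sigma=T^{-1}(\theta v(x)+CT^{-2})$ bounds $\operatorname{sd}Z_0(x)$. So $|Z_0|$ exceeds this level at one of the chosen points with probability at most

$$T^Ce^{T^2/2}\exp\{-\tfrac12(T+cT^{-1/2})^2\}\le T^C\exp(-cT^{1/2}).$$

The oscillation bound and the Hölder continuity of $f$ complete the proof of (3.12).

Finally, $A$ meets at most $T^C$ cells. Applying (3.14) with $\lambda=T^{1/2}$ at one point of each gives (3.13). □

Let $\eta=T^{-1/4}$. Call $x$ *critical* at stage $n$ if

$$|b_+(x)|\ge1-\eta\qquad\text{and}\qquad|b_+(x)-b_0(x)|\le\theta v(x)+\eta.$$

The critical points form a nonrandom compact subset of $A$. At such a point, (3.8) gives

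$$\theta v(x)+(1-\theta)w(I_n(x))\ge\theta v(x)+|b_0(x)|\ge1-2\eta.\tag{3.16}$$

Comparing this with (3.11), we find that

$$v(x)=1+O(T^{-1/8}),\qquad|b_0(x)|\ge1-\theta-o(1),\qquad|b_+(x)|\le1+2\eta.\tag{3.17}$$

Define $z_n$ by

$$1+\theta z_n/T=\max\Big\{1-\eta,\ \sup_{x\text{ critical}}|b_+(x)|\Big\}.$$

Call stage $n$ *hard* if $z_n>u_n$. Since $|u_n|\le\log T$, a hard stage has a critical point $x_n$ with $|b_+(x_n)|=1+\theta z_n/T$. Whether a stage is hard depends on $f$ but not on the data.

Let $\Omega_n^*$ be the intersection of the $\Omega_m$ over the stages remembered at stage $n$. Put

$$\varrho_n=\|\hat f_n^{(p)}-f^{(p)}\|/\psi_n=2\|\hat F-F\|.$$

**Lemma 3.4.** *The following hold at all large stages.*

(i) *On $\Omega_n^*$, if a remembered stage has an alarm, then $\varrho_n\le1-\gamma/3$.*

(ii) *On $\Omega_n^*$, in every case, $\varrho_n\le1+\theta\{u_n+2(z_n-u_n)_+\}/T+4T^{-2}$.*

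(iii) *If stage $n$ is hard, there is an event $Q_n$ such that stage $n$ has an alarm on $Q_n\cap\Omega_n$, and*

$$P(Q_n)\ge\Phi\big(\min(z_n,\log T)-T^{-1/9}\big)-n^{-c}.$$

(iv) *If stages $m\le n$ are both hard, then $m$ is remembered at stage $n$.*

**Proof.** We have $Y_0-Y_+=b_+-b_0+Z_0-Z_+$. On $\Omega_n$, off $A$, this is at most $\theta\hat v+2T^{-3/2}+4T^{-2}$ in absolute value. So all flagged points lie in $A$. On $A$, (3.8) and (3.13) give, uniformly,

$$Y_--F=o(1),\qquad Y_--Y_0=b_0+o(1).\tag{3.18}$$

Now work on $\Omega_n^*$. Let $y$ be an alarm of a remembered stage $m$. By (3.18) and (3.8) at that stage, $w(I_m(y))\ge1/4$. The half length of $I_m(y)$ is at most $T^{10}h$, so every $x$ with $|x-y|<2T^{10}h$ lies in $A$. Thus rule 1 is used only on $A$, and its error is $o(1)$.

Where rule 2 is used off $A$,

$$|\hat F-F|\le\tau+|b_+|+|Z_+|\le\tau+2T^{-2}.\tag{3.19}$$

Suppose rule 2 is used at $x\in A$. The projection of $Y_-$ on an interval is no farther from $F$ than the larger of $|Y_--F|$ and the distance from $F$ to that interval. Also $x$ is not flagged, so (3.12) and (3.13) bound $b_+-b_0$. Hence at $x$

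$$|\hat F-F|\le\max\{o(1),\ |b_+|+T^{-2}-\tau\},\qquad|b_+-b_0|\le\theta v+\eta.\tag{3.20}$$

(i) If $y$ is an alarm as above, then $I_n(x)$ and $I_m(y)$ are disjoint for every $x$ in (3.20). Apply (3.11) with these two sets. It gives $\theta v(x)+(1-\theta)w(I_n(x))\le1-\gamma+o(1)$, and so $|b_+(x)|\le1-\gamma+o(1)$. Since $\tau=\frac12-\frac\gamma4$, (3.19) and (3.20) give $\varrho_n\le1-\gamma/2+o(1)$.

(ii) By (i), we may suppose that no remembered stage has an alarm. A point $x$ in (3.20) is either critical or has $|b_+(x)|<1-\eta$. In both cases $|b_+(x)|\le1+\theta z_n/T$. Now substitute $2\tau=1+\theta u_n/T$ in (3.19) and (3.20).

(iii) Let $\varepsilon$ be the sign of $b_+(x_n)$, and put

$$Q_n=\{\varepsilon Z_0(x_n)>-\theta z_n/T+4T^{-3/2}\}.$$

By (3.8) and (3.11), $|b_0(x_n)|\le1-\theta v(x_n)+n^{-c}$. So on $Q_n\cap\Omega_n$, at the point $x_n$,

$$\varepsilon(Y_0-Y_+)\ge\theta\hat v+\theta z_n/T+\varepsilon Z_0-3T^{-2}>\theta\hat v+3T^{-3/2}.$$

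Thus $x_n$ is flagged, and it is an alarm by (3.17) and (3.18). By (3.10) and (3.17), $\operatorname{sd}Z_0(x_n)=\theta T^{-1}(1+O(T^{-1/8}))$. Since $z_n>-\log T$, the Berry–Esseen bound gives the stated estimate of $P(Q_n)$.

(iv) Suppose that $h_m>T_n^6h_n$, and let $D=I_n(x_n)$. Then $|D|/h_m\le2T_n^{-2}$. By (3.9) and (3.17) at stage $m$, we have $w(I_m(x_m)\setminus D)\ge1/4$. Apply (3.11) at $x_n$ with $D_1=D$ and $D_2=I_m(x_m)\setminus D$. It gives

$$\theta v(x_n)+(1-\theta)w(D)\le1-\gamma+o(1),$$

where $o(1)\to0$ as $m\to\infty$, uniformly in $n$. This contradicts (3.16). □

**Theorem 3.1.** *Fix $u$, and use (3.7) with $u_n=u-T_n^{-1/2}$. Then*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathscr F}P_f\big\{\|\hat f_m^{(p)}-f^{(p)}\|>\psi_m(u)\text{ for some }m\ge n\big\}\le1-\Phi(u).\tag{3.21}$$

*For each fixed $f\in\mathscr F$, with probability 1, $\|\hat f_n^{(p)}-f^{(p)}\|\le\psi_n(u)$ for all large $n$.*

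**Proof.** The $k$th stage has $T$ of order $k^{1/6}$, and the ratio of consecutive stages is $1+O(T^{-4})$. Therefore the inequality

$$\varrho_m\le1+\theta u_m/T_m+4T_m^{-2}\tag{3.22}$$

at a stage $m$ gives the required error bound at every sample size from $m$ until the next stage. Also $P(\Omega_m^c)\le\exp(-ck^{1/12})$ at the $k$th stage, and this is summable.

Let $n_0$ be the last stage not exceeding $n$. Outside an event of probability $o(1)$, all the $\Omega_m$ at stages $m\ge n^{1/2}$ occur. Then $\Omega_m^*$ occurs at every stage $m\ge n_0$. By Lemma 3.4(ii), (3.22) holds at each of these stages that is not hard.

If there is a hard stage from $n_0$ on, let $m_1$ be the first. It is nonrandom. If $Q_{m_1}$ also occurs, then stage $m_1$ has an alarm by (iii). By (iv) this alarm is remembered at every later hard stage, and by (i) the inequality (3.22) holds at all these stages too. Since $P(Q_{m_1})\ge\Phi(u)-o(1)$, (3.21) follows.

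For fixed $f$, $\sup_xw(I_n(x))\to0$ by absolute continuity of the integral. By (3.8) and (3.17), only finitely many stages are then hard. The Borel–Cantelli lemma gives the second assertion. □

**Remark 3.1.1.** A wrong value of $L$ affects only the constant. Suppose merely that $\|f^{(r)}\|_t<\infty$, as in Theorem 2.1. Lemma 3.3 and the bounds (3.18)–(3.20) do not use Lemma 3.2, and they remain valid with constants depending on $f$. In (3.20) we have $|b_+|\le|b_0|+\theta v+\eta=O(1)$. Hence $\|\hat f_n^{(p)}-f^{(p)}\|=O(\psi_n)$ w.p. 1.

The next theorem shows that no estimator improves on (3.21), even at a single sample size.

**Theorem 3.2.** *For all large $n$, all $|z|\le\log T_n$ and every estimator $\tilde f_n^{(p)}$,*

$$\sup_{f\in\mathscr F}P_f\big\{\|\tilde f_n^{(p)}-f^{(p)}\|>\psi_n(z-T^{-1/2})\big\}\ge1-\Phi(z+CT^{-1/2})-2e^{-T^{1/2}}.\tag{3.23}$$

**Proof.** By (3.2) and (3.3), there is a density $f_0$, depending on $n$, with

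$$\|f_0^{(r)}\|_t^t\le sL^t,\qquad f_0(0)\ge M-T^{-2},\qquad f_0\le M.$$

By Hölder continuity, $f_0=M+O(T^{-2})$ on $J=[0,T^{-2t'}]$.

Let $S=T^{2t'+4}$ and

$$g=g_*\chi_S-\mu\,\chi_{S^2}(\cdot-3S^2),$$

with $\mu$ chosen so that $\int g=0$. The Cauchy–Schwarz inequality gives $\mu=O(S^{-3/2})$. The function $g$ is bounded by $C$, is supported in $[-4S^2,4S^2]$, and has $g^{(p)}(0)=G$. Moreover

$$\|g\|_2\le1+CS^{-1/2},\qquad\|g^{(r)}\|_t\le1+CS^{-1/t'}.$$

In view of (3.2), both norms are $1+O(T^{-2})$.

Choose $\xi,d>0$ so that $g_n=\xi g(\cdot/d)$ satisfies

$$\|g_n\|_2=(T+z)(M/n)^{1/2},\qquad\|g_n^{(r)}\|_t=(1-T^{-2})\ell.$$

Then $d/h\to1$ and $\|g_n\|\le n^{-c}$, and

$$g_n^{(p)}(0)=2\psi_n(1+z/T)^\theta\{1+O(T^{-2})\}>2\psi_n(z-T^{-1/2}).\tag{3.24}$$

The interval $J$ contains $2N$ disjoint intervals of length $9S^2d$, where $\log N=T^2/2+O(\log T)$. We can select $N$ of them, $J_1,\dots,J_N$, with $\int_{J_j}|f_0^{(r)}|^t\le L^t/N$. Let $y_j$ be the center of $J_j$, and put $f_j=f_0+g_n(\cdot-y_j)$. Each $f_j$ is a density. It belongs to $\mathscr F$ because

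$$\int|f_j^{(r)}|^t\le sL^t+\{(1-T^{-2})\ell+LN^{-1/t}\}^t\le L^t.$$

Let $P_j$ be the law of the sample under $f_j$, and let $\Lambda_j=dP_j/dP_0$. Write $f_j=f_0(1+e_j)$, with $e_j=0$ off $J_j$. Then

$$\|e_j\|\le n^{-c},\qquad\int e_jf_0=0,\qquad n\int e_j^2f_0=(T+z)^2+O(1).$$

Expanding $\log(1+e_j)$ shows that, under $P_j$, $\log\Lambda_j$ has mean $\frac12(T+z)^2+O(1)$ and variance $(T+z)^2+O(1)$. Its summands are $O(n^{-c})$. Put $B_j=\{\Lambda_j\le Ne^{-T^{1/2}}\}$. By the Berry–Esseen bound,

$$P_j(B_j)=\Phi\big(-z+O(T^{-1/2})\big)+O(n^{-c}).\tag{3.25}$$

By (3.24), the events $H_j=\{\|\tilde f_n^{(p)}-f_j^{(p)}\|\le\psi_n(z-T^{-1/2})\}$, $1\le j\le N$, are disjoint. So $P_0(H_j)\le1/N$ for some $j$. For this $j$,

$$P_j(H_j\cap B_j)\le Ne^{-T^{1/2}}P_0(H_j)\le e^{-T^{1/2}}.$$

Hence $P_j(H_j^c)\ge P_j(B_j)-e^{-T^{1/2}}$, and (3.25) gives (3.23). □

**Corollary 3.2.1.** *For every real $u$, (1.1) holds, and it also holds with $m=n$ only. For fixed $0<\alpha<1$, the infimum of the nonrandom half widths of confidence bands for $f^{(p)}$ with coverage at least $1-\alpha$ throughout $\mathscr F$ is*

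$$\psi_n\Big\{1+\theta\,\frac{\Phi^{-1}(1-\alpha)+o(1)}{T_n}\Big\}.$$

**Proof.** Combine (3.21) with (3.23) for $z=u+T^{-1/2}$. The statement on bands follows because $\Phi$ is continuous and strictly increasing. □

**Theorem 3.3.** *The expansion (1.2) holds for every $q>0$. It is attained for all $q$ at once by (3.7) with*

$$u_n=-(2\log T_n)^{1/2}+(\log T_n)^{-1/4}.$$

**Proof.** Note that $(2\log T)^{1/2}=(\log\log n)^{1/2}+o(1)$. For $z=-(2\log T)^{1/2}$, the right side of (3.23) is $1-o(1/T)$. This gives the lower bound.

For the upper bound it suffices to consider stages, since $\psi_n$ changes by a factor $1+O(T^{-4})$ between them. At most $CT^6$ stages are remembered, so the complement of $\Omega_n^*$ has probability at most $\exp(-cT^{1/2})$.

The value $\hat F$ always lies between $Y_-$ and $Y_+$. So $\varrho_n\le n^C$ always. By (3.8) and Lemma 3.3, $\varrho_n\le T^C$ outside an event of probability $O(n^{-\nu})$, for any $\nu$. The complement of $\Omega_n^*$ therefore contributes $o(T^{-2})$ to $E\varrho_n^q$.

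Put $\bar\varrho=1+\theta u_n/T+4T^{-2}$. If the stage is not hard, then $\varrho_n\le\bar\varrho$ on $\Omega_n^*$. If it is hard, then $(z_n-u_n)/T=o(1)$ by (3.17), and Lemma 3.4 gives

$$E\big(\varrho_n^q1_{\Omega_n^*}\big)\le\bar\varrho^{\,q}+C\,\frac{z_n-u_n}{T}-c\,P(Q_n\cap\Omega_n^*).\tag{3.26}$$

If $z_n\ge0$, then $P(Q_n)\ge1/3$. If $u_n<z_n<0$, then $z_n-u_n\le(2\log T)^{1/2}$, while

$$P(Q_n)\ge\Phi(u_n-T^{-1/9})-n^{-c}\ge T^{-1}\exp\{(\log T)^{1/4}\}.$$

In both cases the last term of (3.26) outweighs the one before it. Thus

$$(E\varrho_n^q)^{1/q}\le1+\theta u_n/T+O(T^{-2}),$$

which is the upper bound in (1.2). □

The estimator in Theorem 3.1 depends on $u$. The last theorem shows that it must.

**Theorem 3.4.** *Let $u'<u''$. If a sequence of estimators satisfies*

$$\liminf_n\inf_{f\in\mathscr F}P_f\{\|\tilde f_n^{(p)}-f^{(p)}\|\le\psi_n(u')\}\ge\Phi(u'),$$

*then*

$$\liminf_n\sup_{f\in\mathscr F}P_f\{\|\tilde f_n^{(p)}-f^{(p)}\|>\psi_n(u'')\}\ge\Phi(u')\Big\{1-\Phi\Big(\frac{u'+u''}2\Big)\Big\}.$$

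*The right side exceeds $1-\Phi(u'')$ when $u''$ is large. So no sequence of estimators is optimal at every level.*

**Proof.** Let $\bar u=(u'+u'')/2$, and use the densities in the proof of Theorem 3.2 with $z=\bar u+T^{-1/2}$. Put

$$H_0=\{\|\tilde f_n^{(p)}-f_0^{(p)}\|\le\psi_n(u')\}.$$

By (3.24), $g_n^{(p)}(0)>\psi_n(u')+\psi_n(u'')$. Hence on $H_0$ the distance from $\tilde f_n^{(p)}$ to each $f_j^{(p)}$, $j\ge1$, exceeds $\psi_n(u'')$.

Let $V=N^{-1}\sum_j\Lambda_j1_{B_j}$. By (3.25), $E_0V\to\Phi(-\bar u)$. The diagonal terms of $E_0V^2$ total at most $e^{-T^{1/2}}$.

For $i\ne j$, the product $\Lambda_i\Lambda_j$ is the likelihood ratio of the density $f_i+f_j-f_0$. Under this density, $\log\Lambda_i$ and $\log\Lambda_j$ have the same marginal laws as under $P_i$ and $P_j$ respectively. Their covariance is $O(T^4/n)$, because $J_i$ and $J_j$ are disjoint. Lyapunov's central limit theorem in the plane gives

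$$E_0(\Lambda_i\Lambda_j1_{B_i\cap B_j})\to\Phi(-\bar u)^2$$

uniformly in $i\ne j$. Therefore $E_0\{V-\Phi(-\bar u)\}^2\to0$, and

$$\max_{j\ge1}P_j(H_0)\ge E_0(V1_{H_0})\ge\Phi(-\bar u)P_0(H_0)-o(1).$$

Since $f_0\in\mathscr F$, the asserted bound follows. The last statement holds because $\{1-\Phi(\bar u)\}/\{1-\Phi(u'')\}\to\infty$ as $u''\to\infty$. □

## 4. Some final remarks

The constants (3.1) have closed forms in some cases. Taikov (1968) gives $G$ for $t=2$. For $r=1$ and $p=0$, the inequalities of Sz.-Nagy (1941) give

$$G=(\beta+\tfrac12)^{1/(2\beta+1)},\qquad a=\{(\beta+1)/2\}^{1/(\beta+1)}.$$

For example, in estimating a density with $\int(f')^2\le L^2$,

$$\psi_n(u)=\frac{3^{5/12}}4\,L^{2/3}\Big(\frac{\log n}{n}\Big)^{1/4}\Big\{1+\frac{u}{2(\log n)^{1/2}}\Big\}.$$

For this class, Theorem 2.1 gives $O((n^{-1}\log\log n)^{1/6})$, and Theorem 2.2 gives $O((n^{-1}\log n)^{1/4})$.

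The optimality proved here is minimax over $\mathscr F$, and a particular density may be estimated more accurately. The endpoints $t=1$ and $t=\infty$ are not covered. The supremum over $x$ in (1.2) is inside the expectation, so this is a stronger loss than the uniform mean squared error in Singh's Theorem 3.3. The remainders decrease only logarithmically, and no claim is made for moderate sample sizes.
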